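\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Sf}{\mathbb{S}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\GP}{\mathcal{GP}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Minimax Regret Exponents of Stable Bayesian Optimisation for Mat\'ern and RBF Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stable Bayesian optimisation seeks the best input at which an expensive function is insensitive to perturbation. Shilton et al.\ (2019) formalised this in two ways, by bounding the variation over a ball and by bounding the first $p$ derivatives, but gave no regret guarantee. We find the optimal regret exponents when the function is observed on $[0,1]^n$ with Gaussian noise and each of $T$ evaluations is charged for both its shortfall and its instability. For a Mat\'ern-$\nu$ kernel with $\nu>p$ and a sufficiently large norm bound, the minimax regret under derivative stability is, up to constants,
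\[
T\,(\log T/T)^{\frac{\nu-p}{2\nu+n+(\nu-p-2)_+}},
\]
with a phase transition at $\nu=p+2$. For stability over a ball of fixed radius at most $1/4$ it is $T(\log T/T)^{\nu/(3\nu+n)}$, up to constants if $\nu\ge2$ and up to logarithms otherwise. Under a Mat\'ern prior with $\nu>p+1$, the optimal Bayesian regret for derivative stability is $T^{(2\nu-1)/(3\nu-p-1)}$ up to logarithms, in every fixed dimension. For the RBF kernel, under either definition, the minimax regret (for a large norm bound) and the optimal Bayesian regret are both $T^{2/3}$ up to logarithms.
\end{abstract}

\section{Introduction}

The inputs of a physical process, such as the composition of an alloy or the temperature of a furnace, can be set only to within some tolerance. A setting with high yield is therefore of little use if the yield changes sharply within that tolerance. Shilton et al.\ \cite{Shi} proposed to optimise over \emph{stable} settings only. They defined stability both by the variation of the objective $f$ over a ball and by the size of its derivatives, and they built acquisition functions for the task. In their experiments one of these kept returning to an unstable peak. They explained this by noting that repeated evaluation of one point says little about the gradients there.

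This observation points to a difficulty that faces every algorithm. In ordinary constrained optimisation an experiment reports on its own feasibility. Here the stability of a point can be learnt only by experimenting at \emph{other} points, which may have low yield or be unstable themselves. It is then unclear how quickly stable maxima can be found, and whether the usual guarantees of Bayesian optimisation can be retained.

We address these questions in two steps. First we find the minimax regret exponent for both definitions of stability, for the RBF kernel and for the Mat\'ern kernels smooth enough for the definition to apply. We work on a cube, with Gaussian noise, fixed stability parameters and a large enough norm bound. In every case the exponent is strictly larger than in ordinary optimisation. For Mat\'ern kernels and bounds on $p$ derivatives the rate is exact up to constants, and its form changes at smoothness $\nu=p+2$. Second we show that the cost is present on average too, by finding the optimal Bayesian exponent for the RBF prior and, under derivative stability, for Mat\'ern priors with $\nu>p+1$.

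\subsection{Notation}

The domain is $\X=[0,1]^n$. The first coordinate of $x$ is $x_1$, the first basis vector is $e_1$, and $a_+=\max\{a,0\}$. The tensor of derivatives of order $q$ is $\nabla^qf$, and $\|\cdot\|$ is the Euclidean norm. The budget is $T$, and
\[
\lambda=\frac{\log T}{T},\qquad L=\sqrt{\log T}.
\]
Positive constants $c,C$ may change from line to line. They may depend on the fixed parameters of section \ref{sec:assume}, but not on $T$, $f$ or the policy. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide such constants.

For $h\in\{1,\frac12,\frac14,\dots\}$, $\Q_h$ is the set of closed dyadic subcubes of $\X$ of side $h$. If $Q\in\Q_h$ has centre $z$ then $Q^+=\X\cap(z+[-2h,2h]^n)$. We fix a smooth cutoff $\chi:\R^n\to[0,1]$ that is supported in $(-1,1)^n$ and equals $1$ on $[-\frac12,\frac12]^n$.

\section{Background}

A policy chooses points $X_1,\dots,X_T\in\X$ in sequence, possibly at random, and observes $f(X_t)$ with noise. It then recommends a point $\hat x$. The objective is either assumed to have bounded norm $\|f\|_K$ in the reproducing kernel Hilbert space (RKHS) of a kernel $K$, or is drawn from the Gaussian process $\GP(0,K)$.

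Without a stability requirement, and up to logarithms, the minimax cumulative regret is $T^{(\nu+n)/(2\nu+n)}$ for Mat\'ern kernels and $\sqrt T$ for the RBF kernel \cite{SBC,LS}; see \cite{MS} for the logarithms. Bayesian regret $\sqrt T$, again up to logarithms, is attainable for the RBF prior and for sufficiently smooth Mat\'ern priors \cite{Sri,Sca,Iwa}.

\subsection{Kernels and Gaussian Measures}

The Mat\'ern kernel of smoothness $\nu>0$ has spectral density comparable to $(1+\|\omega\|)^{-2\nu-n}$. Its RKHS on $\X$ is, with an equivalent norm, the restriction of the Sobolev space $H^s(\R^n)$, $s=\nu+n/2$ \cite{Wen}. The RKHS of the RBF kernel $e^{-\|x-x'\|^2/2\gamma^2}$ has the orthonormal basis \cite{SHS}
\begin{equation}\label{eq:basis}
\phi_k(x)=e^{-\|x\|^2/2\gamma^2}\frac{x^k}{\gamma^{|k|}\sqrt{k!}},\qquad k\in\{0,1,\dots\}^n .
\end{equation}
A draw from the RBF prior is $\sum_k\xi_k\phi_k$ with independent standard normal $\xi_k$.

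We use three standard facts about centred Gaussian processes \cite{GN}.
\begin{itemize}
\item The support of the law in a separable Banach space is the closure of the RKHS.
\item (Cameron--Martin.) If $\|\psi\|_K^2=v$, the law of $f+\psi$ has density $e^{Z-v/2}$ with respect to that of $f$, where $Z\sim\mathcal N(v,v)$ under the shifted law.
\item (Dudley, Borell.) A field on a fixed cube with bounded variance and H\"older continuous canonical metric has a supremum with sub-Gaussian tails. The constants depend only on these bounds.
\end{itemize}

\section{Problem Statement}

We write the two definitions of \cite{Shi} in terms of an instability function $g_f$.

\begin{definition}[Stability]
For \emph{$(A,B)$-stability} and \emph{$\mu_{1:p}$-stability} respectively, let
\[
g_f(x)=\max_{x'\in\X,\ \|x'-x\|\le B}\frac{|f(x')-f(x)|}{A},
\qquad
g_f(x)=\max_{1\le q\le p}\frac{\|\nabla^qf(x)\|}{\mu_q}.
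\]
The stable set is $\Sf_f=\{x\in\X:g_f(x)\le1\}$ and the stable maximum is $f^*=\max_{\Sf_f}f$.
\end{definition}

In \cite{Shi} $\mu_q=q!\mu/B^q$; we allow any positive thresholds. When both definitions are treated together we set $p=0$ for $(A,B)$-stability. In either case $f\mapsto g_f(x)$ is a seminorm that vanishes on constants and is at most $C\|f\|_{C^p}$.

\begin{definition}[Regret]
The loss of a point is its shortfall plus its excess instability:
\[
\ell_f(x)=(f^*-f(x))_++(g_f(x)-1)_+ .
\]
If $\Sf_f$ is empty we set $\ell_f=0$. The cumulative and simple regrets of a policy are
\[
R_T(f)=\E\sum_{t=1}^T\ell_f(X_t),\qquad r_T(f)=\E\,\ell_f(\hat x).
\]
Their minimax values over $\{\|f\|_K\le G\}$ are $R_T^*$ and $r_T^*$. The optimal Bayesian regret $R_T^{\rm B}$ is the infimum over policies of $\E R_T(f)$ for $f\sim\GP(0,K)$.
\end{definition}

Other fixed positive weights on the two terms of $\ell_f$ would change only constants.

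\subsection{Assumptions}\label{sec:assume}

\begin{enumerate}
\item The noise is independent $\mathcal N(0,\sigma^2)$ with $\sigma>0$. Derivatives are not observed.
\item The parameters $n,K,\sigma,G$ and the stability parameters are fixed and known. We take $A>0$, $0<B\le\frac14$ and $\mu_q>0$.
\item The budget $T$ is known and sufficiently large.
\item In minimax lower bounds $G\ge G_0$, where $G_0$ depends only on $n$, $K$ and the stability parameters.
\end{enumerate}

Some condition like the last is necessary, since for small $G$ every point is stable for every $f$. We treat the norm bound and the prior as separate models, because draws from these priors almost surely have infinite RKHS norm. We do not require $f$ to be positive.

\subsection{Related Work}

The problem is that of \cite{Shi}, which followed \cite{Nog,Ngu} and contains no regret analysis. Adversarially robust optimisation \cite{Bog,CS} maximises the minimum of $f$ over a ball, and robust satisficing \cite{Kin} maximises the radius over which $f$ exceeds a threshold. These works assess the reported point rather than the points evaluated.

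Constrained Bayesian optimisation has guarantees for shortfall and violation that are of order $\sqrt T$, up to logarithms, for the RBF kernel \cite{Xu,LP}. They require each evaluation to reveal the quantities that determine feasibility at that point. When it does not, the problem is one of partial monitoring, where $T^{2/3}$ is the familiar rate for hard finite games. The kernelised theory in \cite{KLK} gives upper bounds for rewards linear in $f$, which our loss is not.

The closest rates are those of Paquier et al.\ \cite{Paq}. For minimising a derivative of order $p$ of a $\nu$-H\"older function they obtain the exact rate $\lambda^{(\nu-p)/(2\nu+n)}$ per step. Their queries incur no loss, and a passive design is optimal. Our simple regret rates are the analogue of theirs. Our main concern is the loss at the queries, where the new exponents and the transition at $p+2$ arise.

Several of our tools are borrowed. The algorithm combines optimistic refinement of a partition \cite{Bub} with local polynomial estimates \cite{Liu}. Hidden bumps are standard in lower bounds \cite{SBC,CS}, and pairs of perturbed sample paths were used in \cite{Sca}. Lemma \ref{lem:harnack} is suggested by Kato's inequality \cite{Kat}.

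\section{Stability - The Cost in Regret}

Table \ref{tab} collects the exponents established in this section.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l||c|c|c|}
\hline
 & Ordinary (known) & $(A,B)$ & $\mu_{1:p}$\\ \hline\hline
Mat\'ern, minimax & $\frac{\nu+n}{2\nu+n}$ & $\frac{2\nu+n}{3\nu+n}$ &
$\begin{array}{cl}\frac{\nu+n+p}{2\nu+n}&p<\nu\le p+2\\ \frac{2\nu+n-2}{3\nu+n-p-2}&\nu\ge p+2\end{array}$\\ \hline
Mat\'ern, Bayesian & $\frac12$ (large $\nu$) & not determined & $\frac{2\nu-1}{3\nu-p-1}\quad\nu>p+1$\\ \hline
RBF, both & $\frac12$ & $\frac23$ & $\frac23$\\ \hline
\end{tabular}
\caption{The exponent of $T$ in the optimal cumulative regret.}\label{tab}
\end{table}

\subsection{Mat\'ern Kernels in the Worst Case}

\begin{theorem}\label{th:minimax}
Let $K$ be a Mat\'ern-$\nu$ kernel, under the assumptions of section \ref{sec:assume}.

(a) For $\mu_{1:p}$-stability with $1\le p<\nu$,
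\[
R_T^*\asymp T\lambda^{\frac{\nu-p}{2\nu+n+(\nu-p-2)_+}},\qquad r_T^*\asymp\lambda^{\frac{\nu-p}{2\nu+n}}.
\]

(b) For $(A,B)$-stability with $\nu\ge2$,
\[
R_T^*\asymp T\lambda^{\frac{\nu}{3\nu+n}},\qquad r_T^*\asymp\lambda^{\frac{\nu}{2\nu+n}}.
\]
For $0<\nu<2$ the upper bounds in (b) hold, and the lower bounds hold with $1/T$ in place of $\lambda$.
\end{theorem}
\begin{proof}
See appendix \ref{app:minimax}. The upper bounds use the policies of section \ref{sec:alg}. The sharp lower bounds hide a stable point in a region of high value that is otherwise marginally unstable.
\end{proof}

Note that:
\begin{itemize}
\item In (a), $R_T^*\asymp Tr_T^*$ precisely when $\nu\le p+2$. For smoother functions the loss from measuring derivatives exceeds the loss from not knowing the answer.
\item In (b), the simple regret has the same exponent as in ordinary optimisation. The polynomial cost of $(A,B)$-stability falls entirely on the experiments.
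\item We have $\frac{\nu-p}{3\nu+n-p-2}<\frac{\nu}{3\nu+n}$ for $p\ge1$. So, with each measured in its own loss, the derivative surrogate has a strictly worse exponent than the criterion it was introduced to replace.
\end{itemize}

\subsection{Mat\'ern Priors}

The worst-case functions are marginal on large sets. Under the prior this is rare, and the dimension disappears from the exponent. The cost of measuring derivatives remains.

\begin{theorem}\label{th:bayes}
Let $K$ be a Mat\'ern-$\nu$ kernel, under the assumptions of section \ref{sec:assume}. For $\mu_{1:p}$-stability with $p\ge1$ and $\nu>p+1$,
\[
\frac{c}{\sqrt{\log T}}\,T^{\frac{2\nu-1}{3\nu-p-1}}\le R_T^{\rm B}\le(\log T)^C\,T^{\frac{2\nu-1}{3\nu-p-1}}.
\]
\end{theorem}
\begin{proof}
See appendix \ref{app:bayes}. A small Cameron--Martin shift moves the stable maximum close to any given nearly optimal point, so on average few cubes contain such points. For the lower bound we flatten $f$ near its stable maximiser while almost preserving the level set $\{f=f^*\}$.
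\end{proof}

\subsection{The RBF Kernel}

\begin{theorem}\label{th:rbf}
Let $K$ be an RBF kernel, under the assumptions of section \ref{sec:assume}. For $(A,B)$-stability, and for $\mu_{1:p}$-stability with any $p\ge1$, both $R_T^*$ and $R_T^{\rm B}$ lie between $cT^{2/3}$ and $(\log T)^CT^{2/3}$.
\end{theorem}
\begin{proof}
See appendix \ref{app:rbf}. Contracting $f$ about the level $f^*$ enlarges the stable set, but is almost invisible at points of small loss.
\end{proof}

The information gain $\gamma_T$ of the RBF kernel is polylogarithmic in $T$ \cite{Sri}. Hence no acquisition function, including those of \cite{Shi}, has a guarantee of the customary form $\sqrt{T\gamma_T}$ or $\gamma_T\sqrt T$ for this loss.

\section{Stable Optimisation by Optimistic Refinement}\label{sec:alg}

\subsection{Probing a Cube}

Let $K$ be Mat\'ern and $m=\lfloor\nu\rfloor$. Fix a tensor grid of $(m+1)^n$ nodes in the unit cube. To \emph{probe} $Q\in\Q_h$, scale this grid to $Q$ and evaluate each node $\lceil h^{-2\nu}\log T\rceil$ times. Let $\hat f_Q$ be the polynomial of degree at most $m$ in each variable that interpolates the averages. Lemma \ref{lem:reg} shows that, with high probability, every completed probe satisfies
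\begin{equation}\label{eq:conf}
\sup_Q\|\nabla^q(\hat f_Q-f)\|\le\beta h^{\nu-q},\qquad 0\le q\le p.
\end{equation}
Here $\beta=C$ under the norm bound and $\beta=CL$ under the prior.

The \emph{uniform policy} probes all of $\Q_h$ for one value of $h$. It assigns each point to a cube containing it, and so obtains estimates $\hat f$ and $\hat g$ of $f$ and $g_f$ with uniform error at most $\zeta=C\beta h^{\nu-p}$. It then commits to a point that maximises $\hat f$ on $\{\hat g\le1+\zeta\}$ to within $\zeta$. That set contains $\Sf_f$, so the chosen point has loss at most $5\zeta$.

This policy attains the simple regret rates, and the cumulative rate for $(A,B)$-stability. For cumulative regret under $\mu_{1:p}$-stability we use the following.

\paragraph{Algorithm 1.} The inputs are $\beta$ and a dyadic resolution $h_*$. Stop whenever the budget is spent.
\begin{enumerate}
\item Start with the partition $\{\X\}$ and probe $\X$.
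\item Over cubes $Q$ of the partition, with side $h=h(Q)$, and points $x\in Q$, maximise $\hat f_Q(x)+\beta h^\nu$ subject to
\[
\|\nabla^q\hat f_Q(x)\|\le\mu_q+\beta h^{\nu-q},\qquad 1\le q\le p.
\]
If no pair is feasible, spend the remaining budget arbitrarily.
\item If the selected cube has side $h_*$, spend the remaining budget at the selected point. Otherwise replace the cube by its $2^n$ children, probe them, and return to step 2.
\end{enumerate}
No cube is discarded for having a low value, since its rivals may later prove unstable.

\subsection{The Cost of Probing}

Algorithm 1 refines a cube only if it contains a point of loss $O(\beta h^{\nu-p})$. However, it pays for points throughout the cube. For smooth $f$ their loss can be of order $h$, and charging $h$ to every cube gives the wrong exponent. The key result is that on average the excess is of second order.

\begin{lemma}[Averaged Harnack inequality]\label{lem:harnack}
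Let $K$ be Mat\'ern with $\nu>p\ge1$, let $\|f\|_K\le G$, and put $\kappa=\min\{\nu-p,2\}$. For $\mu_{1:p}$-stability and every dyadic $h$,
\[
\sum_{Q\in\Q_h}\Big(\max_Q\ell_f-2^{n+1}\min_Q\ell_f\Big)_+\le CG\,h^{\kappa-n}.
\]
\end{lemma}
\begin{proof}
See appendix \ref{app:minimax}. The loss is a convex function of $f$ and its derivatives. We bound each summand by a discrete Laplacian of the loss plus an approximation error, and the Laplacians sum to zero.
\end{proof}

No regularity of the boundary of $\Sf_f$ is assumed. The saturation of $\kappa$ at $2$ produces the transition in theorem \ref{th:minimax}.

\section{Conclusions}

Under the assumptions of section \ref{sec:assume} we have found the minimax regret exponents of stable optimisation for both definitions in \cite{Shi}, for Mat\'ern and RBF kernels. Each exceeds the ordinary exponent. We have also found the Bayesian exponents for the RBF prior, and for Mat\'ern priors under derivative stability with $\nu>p+1$.

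For Mat\'ern priors we have not determined the Bayesian exponent under $(A,B)$-stability, or when $p<\nu\le p+1$. A logarithmic gap remains in theorem \ref{th:minimax}(b) for $\nu<2$. Our policies are designed to attain the rates: their constants grow quickly with $n$, and we have not tested them experimentally.

\appendix

\section{Preliminary Results}

\subsection{Regularity}

Let $K$ be Mat\'ern. Scaling the Fourier transform shows that, for smooth compactly supported $\varphi$ and $h\le1$,
\begin{equation}\label{eq:bump}
\|\varphi((\cdot-z)/h)\|_K\le Ch^{-\nu}\|\varphi\|_{H^s}.
\end{equation}
Call $f$ \emph{$\Gamma$-regular at scale $h$} if for every $Q\in\Q_h$ there is a polynomial $P$ of degree at most $m=\lfloor\nu\rfloor$ with $\sup_{Q^+}\|\nabla^q(f-P)\|\le\Gamma h^{\nu-q}$ for all integers $0\le q<\nu$.

\begin{lemma}\label{lem:reg}
Let $q$ range over the integers in $[0,\nu)$.

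(i) If $\|f\|_K\le G$ then $\|f\|_{C^q}\le CG$, and $f$ is $CG$-regular at every scale.

(ii) If $f\sim\GP(0,K)$ then $\E\|f\|_{C^q}^2<\infty$. With probability at least $1-T^{-2}$, $\|f\|_{C^q}\le CL$ and $f$ is $CL$-regular at every scale $h\ge1/T$.

(iii) If $f$ is $\Gamma$-regular at all scales probed then, with probability at least $1-T^{-2}$, every completed probe satisfies \eqref{eq:conf} with $\beta=C(\Gamma+\sigma)$.
\end{lemma}
\begin{proof}
(i) Extend $f$ to $H^s(\R^n)$ and split it as $f_{\rm lo}+f_{\rm hi}$ at frequency $\|\omega\|=1/h$. Cauchy--Schwarz in the Fourier inversion formula gives $\|f\|_{C^q}\le CG$ and
\begin{equation}\label{eq:split}
\|\nabla^qf_{\rm hi}\|_\infty\le CGh^{\nu-q},\qquad
\|\nabla^{m+1}f_{\rm lo}\|_\infty\le CGh^{\nu-m-1}.
\end{equation}
Take for $P$ the Taylor polynomial of $f_{\rm lo}$ at the centre $z$ of $Q$.

(ii) Split the spectral representation in the same way. The fields $u\mapsto h^{-\nu}f_{\rm hi}(z+hu)$ and $u\mapsto h^{-\nu}f_{\rm lo}(z+hu)$ have spectral densities at most $C\|\omega\|^{-2\nu-n}$, supported on $\|\omega\|>1$ and $\|\omega\|\le1$ respectively. So the derivatives of order $q$ of the first, and of order $m+1$ of the second, have bounded variances and H\"older canonical metrics, uniformly in $z$ and $h$. The same holds for $\nabla^qf$. Their suprema on $[-2,2]^n$ are therefore uniformly sub-Gaussian. Take a union bound over the $O(T^n)$ cubes and choose $P$ as before.

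(iii) There are at most $T$ node averages. Conditionally on the past, each has error exceeding $3\sigma h^\nu$ with probability at most $2T^{-9/2}$. If none does, $\hat f_Q-P$ is at most $(\Gamma+3\sigma)h^\nu$ in absolute value at the nodes. Rescale to the unit cube and use the equivalence of norms on polynomials of fixed degree.
\end{proof}

Since $\ell_f\le C\|f\|_{C^p}$, Cauchy--Schwarz shows that events of probability $O(T^{-2})$ contribute $O(1)$ to cumulative regret and $O(1/T)$ to simple regret. We ignore them in the upper bounds.

\subsection{Changes of Measure}

\begin{lemma}\label{lem:shift}
Let $f\sim\GP(0,K)$. For all $a,k>0$ there is $C$ such that, for $\|\psi\|_K\le a/L$ and every measurable $W$,
\[
\Pr(f+\psi\in W)\le C\Pr(f\in W)+T^{-k}.
\]
\end{lemma}
\begin{proof}
Let $b=a^2+a\sqrt{2k}$. The Cameron--Martin density is at most $e^b$ on $\{Z\le b\}$. Since $v\le a^2/L^2\le a^2$, the shifted law gives $\{Z>b\}$ probability at most $e^{-(b-v)^2/2v}\le T^{-k}$.
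\end{proof}

For a fixed policy, the Kullback--Leibler divergence between the laws of the history under $f$ and $f'$ is
\[
D(f,f')=\frac1{2\sigma^2}\E_f\sum_{t=1}^T(f-f')(X_t)^2 .
\]

\begin{lemma}\label{lem:two}
If $\ell_f+\ell_{f'}\ge2\eps$ on $\X$, then
\[
R_T(f)+R_T(f')\ge\tfrac14T\eps\,e^{-D(f,f')},\qquad r_T(f)+r_T(f')\ge\tfrac12\eps\,e^{-D(f,f')}.
\]
\end{lemma}
\begin{proof}
The Bretagnolle--Huber inequality states that $\Pr_f(E)+\Pr_{f'}(E^c)\ge\frac12e^{-D(f,f')}$. Apply it to the event that $\ell_f(X_t)\ge\eps$ for at least half of the queries, and to the event $\ell_f(\hat x)\ge\eps$.
\end{proof}

The next lemma supplies the logarithmic factors in the lower bounds. Overlooking a stable point can cost a constant, so a good policy must make this error with polynomially small probability.

\begin{lemma}\label{lem:many}
Fix $b,\Delta>0$ and let $\eps\le T^{-b}$. Let $f_0$ and $f_j=f_0+\psi_j$, $1\le j\le M$, have norm at most $G$. Suppose that $\ell_{f_0}(x)<\eps$ implies $\ell_{f_j}(x)\ge\Delta$ for all $j\ge1$. Put $\Psi=M^{-1}\sum_j\psi_j^2$. For large $T$:

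(i) if $\Psi\le\frac12b\sigma^2\lambda\,\ell_{f_0}/\eps$ on $\X$ then $R_T^*\ge T\eps/4$;

(ii) if $\Psi\le\frac12b\sigma^2\lambda$ on $\X$ then $r_T^*\ge\eps/2$.
\end{lemma}
\begin{proof}
In (i), suppose $R_T(f_0)\le T\eps/4$, and let $E$ be the event that $\ell_{f_0}(X_t)<\eps$ for at least half of the queries. In (ii), suppose $r_T(f_0)\le\eps/2$, and let $E=\{\ell_{f_0}(\hat x)<\eps\}$. In both cases $\Pr_{f_0}(E)\ge\frac12$, and averaging gives a $j$ with $D(f_0,f_j)\le\frac b4\log T$. By data processing,
\[
D(f_0,f_j)\ge\Pr\nolimits_{f_0}(E)\log\frac1{\Pr_{f_j}(E)}-\log2,
\]
so $\Pr_{f_j}(E)\ge T^{-b/2}/4$. Hence $R_T(f_j)/T$, or $r_T(f_j)$, is at least $\Delta T^{-b/2}/8\ge\eps$.
\end{proof}

\section{Proof of Theorem \ref{th:minimax}}\label{app:minimax}

\subsection{Proof of Lemma \ref{lem:harnack}}

We may assume $\Sf_f\neq\emptyset$. Extend $f$ to a function supported in $[-1,2]^n$ with $\|f\|_{H^s}\le CG$. Put $u=(f,\nabla f,\dots,\nabla^pf)$ and $w=\Phi\circ u$, where
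\[
\Phi(u_0,\dots,u_p)=(f^*-u_0)_++\Big(\max_{1\le q\le p}\|u_q\|/\mu_q-1\Big)_+ .
\]
Then $w=\ell_f$ on $\X$, and $\Phi$ is non-negative, convex and $C$-Lipschitz. Extend $\Q_h$ to a tiling of $\R^n$ and let $N=2^n$. For a cube $Q$ with centre $z$, let $\widetilde Q=z+[-Nh,Nh]^n$ and define
\[
\Lambda_Qw=2^{-n}\sum_{v\in\{-1,1\}^n}w(z+Nhv)-w(z).
\]

\emph{Convex functions.} Let $W\ge0$ be convex on $\widetilde Q$, and let $V$ be its average over the vertices. Then $\Lambda_QW=V-W(z)\ge0$ and $\max_{\widetilde Q}W\le NV$. For $x\in Q$ the point $y=z+2N(z-x)$ lies in $\widetilde Q$, and $z=(2Nx+y)/(2N+1)$. Therefore $W(z)\le W(x)+V/2$, which is to say $V\le2(\Lambda_QW+W(x))$. It follows that
\begin{equation}\label{eq:convex}
\Big(\max_QW-2N\min_QW\Big)_+\le2N\Lambda_QW .
\end{equation}

\emph{Summation.} Let $a_Q$ be a best uniform affine approximation to $u$ on $\widetilde Q$, with error $d_Q$. The function $W=\Phi\circ a_Q$ is convex, non-negative and within $Cd_Q$ of $w$. By \eqref{eq:convex},
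\[
\Big(\max_Qw-2N\min_Qw\Big)_+\le2N\Lambda_Qw+Cd_Q .
\]
Sum this over the set $J$ of cubes for which $\widetilde Q$ meets $[-1,2]^n$, noting that $|J|\lesssim h^{-n}$. The function $w-\Phi(0)$ has compact support, and the shifts $Nhv$ preserve the lattice of centres. So $\Lambda_Qw$ sums to zero over the tiling. It vanishes outside $J$, so it sums to zero over $J$. It remains to show that $\sum_Jd_Q\le CGh^{\kappa-n}$.

\emph{Approximation.} Split $u=u_{\rm lo}+u_{\rm hi}$ at frequency $1/h$. By \eqref{eq:split} and Taylor's theorem,
\[
d_Q\le CGh^{\nu-p}+Ch^2M_Q,\qquad M_Q=\sup_{\widetilde Q}\|\nabla^2u_{\rm lo}\| .
\]
Apply the scaled Sobolev inequality on each $\widetilde Q$. These cubes have bounded overlap, so by Plancherel's theorem
\[
\sum_JM_Q^2\le Ch^{-n}\sum_{k=0}^nh^{2k}\|\nabla^{k+2}u_{\rm lo}\|_{L^2}^2
\le Ch^{-n}\|\nabla^2u_{\rm lo}\|_{L^2}^2\le Ch^{-n}G^2h^{2\kappa-4}.
\]
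The last step uses $(1+\|\omega\|)^{p+2-s}\le(1+\|\omega\|)^{2-\kappa}\le Ch^{\kappa-2}$ for $\|\omega\|\le1/h$. Cauchy--Schwarz now gives $h^2\sum_JM_Q\le CGh^{\kappa-n}$, as required. \qed

\subsection{Upper Bounds}

For $\mu_{1:p}$-stability, call $Q\in\Q_h$ a \emph{candidate} if $\Sf_f\ne\emptyset$ and $Q$ contains a point $x$ with
\begin{equation}\label{eq:cand}
f(x)\ge f^*-2\beta h^\nu,\qquad\|\nabla^qf(x)\|\le\mu_q+2\beta h^{\nu-q}\quad(1\le q\le p).
\end{equation}
The set $\C_h$ of candidates depends only on $f$, and such a point has loss $O(\beta h^{\nu-p})$.

Suppose $\Sf_f\ne\emptyset$ and \eqref{eq:conf} holds. A stable maximiser is then feasible in step 2 of algorithm 1, with objective at least $f^*$. Hence the selected point satisfies \eqref{eq:cand}. Each cube is refined at most once, and $\X$ itself is a candidate. Therefore
\begin{equation}\label{eq:master}
\sum_t\ell_f(X_t)\lesssim\log T\sum_{h_*\le h\le1}h^{-2\nu}\sum_{Q\in\C_h}\max_Q\ell_f+\beta Th_*^{\nu-p},
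\end{equation}
where $h$ runs over dyadic values.

Under the norm bound $\beta$ is constant, and lemma \ref{lem:harnack} bounds the inner sum by $Ch^{\kappa-n}$. The regret is thus at most $C(h_*^{\kappa-2\nu-n}\log T+Th_*^{\nu-p})$. Choose $h_*$ with $h_*^{2\nu+n+(\nu-p-\kappa)}\asymp\lambda$. Since $\nu-p-\kappa=(\nu-p-2)_+$, this gives the cumulative bound in (a).

The uniform policy uses $O(h^{-2\nu-n}\log T)$ evaluations and finds a point of loss $O(h^{\nu-p})$. Taking $h$ to be a large multiple of $\lambda^{1/(2\nu+n)}$ gives both simple regret bounds. Taking $h\asymp\lambda^{1/(3\nu+n)}$ gives the cumulative bound in (b) for every $\nu>0$.

\subsection{Lower Bounds for $\mu_{1:p}$-Stability}

For $0\le a\le1$ and $|\theta|\le1$ let
\[
F_{a,\theta}(t)=-\mu_p\Big((1+a)\frac{t^p}{p!}+\theta\frac{t^{p+1}}{(p+1)!}\Big).
\]
Fix $\tau\in(0,\frac14)$ so small that $|F_{a,\theta}^{(q)}|\le\mu_q/2$ on $[0,\tau]$ for all $1\le q<p$ and all $a,\theta$. Fix a smooth non-decreasing function $\rho\le2\tau$ that equals $t$ for $t\le\tau$ and is constant for $t\ge2\tau$. Define
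\begin{equation}\label{eq:profile}
f_{a,\theta}(x)=F_{a,\theta}(\rho(x_1)).
\end{equation}
These functions have uniformly bounded Mat\'ern norms, and they are stable where $x_1>2\tau$. They are non-increasing in $x_1$ and fall by at least a constant $\Delta>0$ between $x_1=\tau/2$ and $x_1=\tau$. For $x_1\le\tau$ their instability is $1+a+\theta x_1$.

Let $h$ be small, $\eps=h^{\nu-p}$ and $f_0=f_{\eps,\theta}$ with $\theta\in\{0,1\}$. Then
\begin{equation}\label{eq:null}
\ell_{f_0}(x)\ge\eps+\theta x_1\qquad\text{for }x_1\le\tau .
\end{equation}
Take centres $z$ on a grid of spacing $2h$, in $[0,\tau/2]\times[0,1]^{n-1}$ if $\theta=0$ and in $\{0\}\times[0,1]^{n-1}$ if $\theta=1$. Let
\[
\psi_z(x)=\eps\mu_p\frac{(x_1-z_1)^p}{p!}\,\chi\Big(\frac{x-z}{h}\Big).
\]
The supports are disjoint. The norms are bounded by \eqref{eq:bump}, so all our functions have norm at most a constant $G_0$.

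At $z$ the derivatives of $\psi_z$ of order below $p$ vanish, and $\nabla^p(f_0+\psi_z)(z)=-\mu_pe_1^{\otimes p}$. Thus $z$ is stable for $f_0+\psi_z$. If $\ell_{f_0}(x)<\eps$ then $x_1>\tau$ by \eqref{eq:null}, and under $f_0+\psi_z$ such a point falls short of $z$ by at least $\Delta$. So lemma \ref{lem:many} applies once we bound $\Psi$. We take $b$ to be half the exponent of $\lambda$ in $\eps$.

For $\theta=0$ there are $M\asymp h^{-n}$ centres, and
\[
\Psi\lesssim h^{2\nu+n}\,\mathbf 1\{x_1\le\tau\}\le h^{2\nu+n}\min\{1,\ell_{f_0}/\eps\}.
\]
With $h=c\lambda^{1/(2\nu+n)}$ and $c$ small, both $r_T^*$ and $R_T^*/T$ are $\gtrsim\lambda^{(\nu-p)/(2\nu+n)}$.

For $\theta=1$ there are $M\asymp h^{1-n}$ centres. On the supports, \eqref{eq:null} gives $x_1^{2p}\le h^{2p-1}\ell_{f_0}(x)$. Hence
\[
\Psi\lesssim h^{n-1}\eps^2h^{2p-1}\ell_{f_0}=h^{3\nu+n-p-2}\,\ell_{f_0}/\eps .
\]
With $h=c\lambda^{1/(3\nu+n-p-2)}$ we get $R_T^*\gtrsim T\lambda^{(\nu-p)/(3\nu+n-p-2)}$. The larger of the two cumulative bounds is the one claimed in (a).

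\subsection{Lower Bounds for $(A,B)$-Stability}

Here $\eps=h^\nu$, and all norms are again bounded by \eqref{eq:bump}.

\emph{The case $\nu\ge2$.} Now let $\rho$ be smooth and non-decreasing, with $\rho(t)=t$ for $t\le5B/4$ and $\rho(t)=4B$ for $t\ge3B/2$. Let $f_0(x)=-(1+\eps)A\rho(x_1)/B$. Its instability is $1+\eps$ for $x_1\le B/4$, at least $2$ for $B/2\le x_1\le5B/4$, and zero for $x_1\ge5B/2$. For $z$ on a grid of spacing $2h$ in $[0,B/8]\times[0,1]^{n-1}$, let
\[
\psi_z(x)=A\eps\,\chi\Big(\frac{x-z-Be_1}{h}\Big),\qquad f_z=f_0+\psi_z .
\]

We check that $z$ is stable for $f_z$. If $\|\delta\|\le B$ and $z+\delta\in\X$, then
\[
f_z(z+\delta)-f_z(z)=-(1+\eps)A\delta_1/B+\psi_z(z+\delta).
\]
This is at most $A$ because $\delta_1\ge-B/8$. It is at least $-A$ if $\delta_1\le B/(1+\eps)$. For larger $\delta_1$, since $\nu\ge2$,
\[
\|\delta-Be_1\|^2\le2B(B-\delta_1)\le2B^2\eps\le h^2/4 .
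\]
Then $\psi_z(z+\delta)=A\eps$, and the difference is again at least $-A$.

A point with $\ell_{f_0}<\eps$ has $x_1>B/4$, so under $f_z$ it falls short of $z$ by at least $A/10$. The bumps lie where $\ell_{f_0}\ge1$, so $\Psi\lesssim h^{2\nu+n}\min\{1,\ell_{f_0}\}$. Apply lemma \ref{lem:many}(i) with $h=c\lambda^{1/(3\nu+n)}$, and (ii) with $h=c\lambda^{1/(2\nu+n)}$.

\emph{Any $\nu>0$.} Let $o$ be the centre of $\X$. Take a smooth $\varphi:\R^n\to[0,1]$ with $\varphi(o)=0$ and $\varphi(x)=1$ for $\|x-o\|\ge B/4$. For $f_0=-A\varphi$ every point is stable, and $\ell_{f_0}=A\varphi$. Let $f_z=f_0-A\eps\chi((\cdot-z)/h)$, where $z$ ranges over a grid of spacing $2h$ in $\{B/2\le\|z-o\|\le3B/4\}$.

The corners of $\X$ remain stable for $f_z$. A point with $\varphi(x)<1$ is within $B$ of $z$, so $g_{f_z}(x)\ge1+\eps-\varphi(x)$. Therefore $\ell_{f_0}+\ell_{f_z}\ge\min\{A,1\}\eps$ everywhere. The average of $D(f_0,f_z)$ over $z$ is at most $Ch^{2\nu+n}\min\{T,R_T(f_0)\}$.

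With $h=T^{-1/(3\nu+n)}$, either $R_T(f_0)\ge T\eps$ or some divergence is $O(1)$. With $h=T^{-1/(2\nu+n)}$, some divergence is always $O(1)$. Lemma \ref{lem:two} completes the proof of theorem \ref{th:minimax}. \qed

\section{An Open Set of Hard Functions}

The Bayesian lower bounds need hard functions that occur with positive probability. We construct an open set of functions whose stability constraint is binding.

\begin{lemma}\label{lem:open}
For either definition of stability there is an open ball $\U$ in $C^{p+1}(\X)$, centred at a smooth function, such that each $f\in\U$ has $\Sf_f\ne\emptyset$ and the following properties. Let $x^*$ be any stable maximiser, $0\le t\le c$ and $x^t=x^*-te_1$.

(i) $|f-f^*|\le C\ell_f$ on $\X$.

(ii) $x^t\in\X$, $f(x^t)\ge f^*+ct$ and $g_f(x^t)\le1+2t$.

(iii) For $\mu_{1:p}$-stability, at $x^t$ we have $\langle\nabla^pf,(-\nabla f)^{\otimes p}\rangle\le-c$, and $\|\nabla^qf\|\le\frac23\mu_q$ for $1\le q<p$.
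\end{lemma}
\begin{proof}
For $\mu_{1:p}$-stability take the centre $f^\circ=f_{\tau/2,-1}$ from \eqref{eq:profile}. For $(A,B)$-stability put $\tau=B/4$ and take $f^\circ(x)=F(x_1)$, where
\[
F'(t)=-\frac AB\Big(1+\frac\tau2+\frac B2-t\Big).
\]
In both cases $f^\circ$ is non-increasing in $x_1$, with negative derivative for $0<x_1\le\tau$. On the slab $x_1\le\tau$ we have $g_{f^\circ}=1+\tau/2-x_1$.

If the radius $\eta$ of $\U$ is small, then on this slab $g_f$ decreases in $x_1$ at a rate between $\frac14$ and $2$. For $\mu_{1:p}$-stability this holds because $g_f=\|\nabla^pf\|/\mu_p$ there, which is $C^1$-close to $g_{f^\circ}$. For $(A,B)$-stability, displacements with $\delta_1<B/2$ change $f^\circ$ by less than $0.6A$. So $g_f(x)$ is the maximum of $(f(x)-f(x+\delta))/A$ over admissible $\delta$ with $\delta_1\ge B/2$. This set of $\delta$ does not depend on $x_1$, and each such function has $x_1$-derivative $-\delta_1/B+O(\eta)$.

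Reduce $\eta$ so that, in addition:
\begin{itemize}
\item points with $x_1\le3\tau/8$ are unstable, and points with $5\tau/8\le x_1\le\tau$ are stable;
\item every value of $f$ on $\{x_1\ge3\tau/4\}$ is below every value on $\{x_1=5\tau/8\}$;
\item $\partial_1f\le-c$ for $\tau/4\le x_1\le\tau$.
\end{itemize}
Then $3\tau/8<x_1^*<3\tau/4$, and (ii) follows for $t\le\tau/8$. For (iii), the inner product for $f^\circ$ is negative and bounded away from zero on $\tau/4\le x_1\le\tau$, and the lower derivatives are at most $\mu_q/2$. So (iii) holds for small $\eta$.

For (i), only the case $f(x)>f^*$ needs proof. Then $x$ is unstable and $x_1<5\tau/8$. Moving along $e_1$ reaches a stable point within distance $4(g_f(x)-1)$, so $f(x)-f^*\le C(g_f(x)-1)$.
\end{proof}

\begin{lemma}\label{lem:pair}
Let $\eps\to0$ with $T\eps^2\to\infty$. Suppose that $f\in\U$ and that $f'=f+\psi$ has a stable point and satisfies
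\begin{equation}\label{eq:pair}
\|\psi\|_{C^p}\lesssim\eps,\qquad (f')^*-f^*\gtrsim\eps,\qquad\psi^2\lesssim\frac{\ell_f+\eps}{T\eps}\ \text{ on }\X .
\end{equation}
Then $(f')^*-f^*\lesssim\eps$, and every policy has $R_T(f)+R_T(f')\gtrsim T\eps$.
\end{lemma}
\begin{proof}
A stable point of $f'$ has $g_f\le1+C\eps$. By lemma \ref{lem:open}(i) it has $f\le f^*+C\eps$, which proves the first claim.

Suppose $\ell_f(x)\le c'\eps$. Then $f(x)\le f^*+Cc'\eps$ and $|\psi(x)|\lesssim T^{-1/2}=o(\eps)$. For small $c'$ this gives $(f')^*-f'(x)\gtrsim\eps$. Hence $\ell_f+\ell_{f'}\gtrsim\eps$ everywhere. Either $R_T(f)\ge T\eps$, or $D(f,f')\lesssim1$ by \eqref{eq:pair} and lemma \ref{lem:two} applies.
\end{proof}

The perturbation will depend on $f$. The next lemma lets us average over the prior nevertheless.

\begin{lemma}\label{lem:avg}
Suppose $\Pr(f\in\U)>0$. For $i$ in a finite set $I$, let $\Theta_i$ be measurable maps on functions and $V_i$ measurable sets, such that:

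(i) outside an event of probability $o(1)$, each $f\in\U$ has an index $i$ with $\Theta_if\in V_i$ and $R_T(f)+R_T(\Theta_if)\ge2cT\eps$;

(ii) no function lies in more than $C$ of the $V_i$;

(iii) $\Pr(\Theta_if\in W)\le C\Pr(f\in W)+o(1/|I|)$, uniformly in $i$ and $W$.

Then $\E R_T(f)\gtrsim T\eps$.
\end{lemma}
\begin{proof}
Let $W=\{f:R_T(f)\ge cT\eps\}$. Then
\[
\Pr(\U)-o(1)\le\Pr(W)+\sum_i\Pr(\Theta_if\in W\cap V_i)\le(1+C^2)\Pr(W)+o(1).\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{th:bayes}}\label{app:bayes}

\subsection{Upper Bound}

Run algorithm 1 with $\beta=CL$ and $h_*\asymp T^{-1/(3\nu-p-1)}$. We first show that
\begin{equation}\label{eq:count}
\E|\C_h|\le L^C\qquad\text{for }h_*\le h\le1 .
\end{equation}
Let $H$ be the power of two in $[hL^2,2hL^2)$. If $H>1$ then $|\Q_h|\le(2L^2)^n$ and we are done. Otherwise $h\le L^{-2}$, and since $\nu-p>1$ we have $\beta h^{\nu-q}\le\mu_q$ for $1\le q\le p$.

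Fix $Q\in\Q_H$ with centre $z$, and suppose that $x\in Q$ satisfies \eqref{eq:cand} at scale $h$. Define a polynomial $P$ of degree at most $p$ by
\[
P(x)=3\beta h^\nu,\qquad
\nabla^qP(x)=-\min\Big\{1,\frac{3\beta h^{\nu-q}}{\|\nabla^qf(x)\|}\Big\}\nabla^qf(x)\quad(1\le q\le p),
\]
with the last expression read as zero if $\nabla^qf(x)=0$. At $x$ we then have $f+P\ge f^*+\beta h^\nu$ and $\|\nabla^q(f+P)\|\le\mu_q-\beta h^{\nu-q}$. Also $\sup_Q|P|\le C\beta h^\nu(H/h)^p$.

Fix a net of this ball of polynomials, with accuracy $c\beta h^\nu$ in the supremum norm on $Q$. It has at most $L^C$ elements and does not depend on $f$. Let $\bar P$ be the element nearest to $P$, and put $\psi=\bar P\,\chi((\cdot-z)/(2H))$. Since $\|\nabla^q(P-\bar P)\|\le Cc\beta h^\nu H^{-q}$ on $Q$, for small $c$ the point $x$ is stable for $f+\psi$ and has value above $f^*$.

Outside $Q^+$, values and stability are unchanged. Thus $f+\psi$ lies in the set $O_Q$ of functions that have a stable point and whose stable maximisers all lie in $Q^+$. By \eqref{eq:bump},
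\[
\|\psi\|_K\lesssim\beta(h/H)^{\nu-p}\lesssim1/L .
\]
Lemma \ref{lem:shift} and a union bound over the net give
\[
\Pr(Q\text{ contains a member of }\C_h)\le L^C\big(\Pr(f\in O_Q)+T^{-n}\big).
\]
A function lies in at most $5^n$ of the sets $O_Q$, and $Q$ contains at most $(2L^2)^n$ cubes of side $h$. Summing over $Q$ proves \eqref{eq:count}.

On the event of lemma \ref{lem:reg}(ii), $\ell_f$ is $CL$-Lipschitz, so $\max_Q\ell_f\lesssim Lh$ for $Q\in\C_h$. By \eqref{eq:master} and \eqref{eq:count} the Bayesian regret is at most $L^C(h_*^{1-2\nu}+Th_*^{\nu-p})$. This is the stated bound.

\subsection{Lower Bound}

Sample paths lie in $C^{p+1}$ and the centre of $\U$ is in the RKHS, so $\Pr(\U)>0$. Take a dyadic $h\asymp T^{-1/(3\nu-p-1)}$ and put $\eps=h^{\nu-p}/L$. Then
\[
\eps=o(h),\qquad Lh^\nu=o(\eps),\qquad T\eps^2\to\infty,\qquad T\eps^3h^{2p-1}\lesssim1 .
\]

\emph{The perturbation.} Let $f\in\U$ be $CL$-regular at scale $h$. Let $Q\in\Q_h$, with centre $z$, contain a stable maximiser $x^*$. Regularity provides a polynomial approximation to $f^*-f$ on $Q^+$. Write it in the variable $(x-z)/h$ and round its coefficients to multiples of $\eps$. The resulting polynomial $P$ satisfies, on $Q^+$,
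\begin{equation}\label{eq:P}
|f^*-f-P|\lesssim\eps,\qquad\|\nabla P+\nabla f\|=o(1).
\end{equation}
Since $f(x^*)=f^*$, we have $|P|\lesssim h$ on $Q^+$. So the coefficients of $P$ are $O(h)$, and $\|\nabla^jP\|\lesssim h^{1-j}$ on $Q^+$.

Let $I$ be the set of all pairs $i=(Q,P)$, where $P$ has degree at most $m$ and its coefficients are multiples of $\eps$ bounded by $Ch$. Then $|I|\le T^C$. Define
\[
\psi_i=\eps P^p\,\chi\Big(\frac{\cdot-z}{2h}\Big),\qquad\Theta_if=f+\psi_i .
\]
This is $\eps h^p$ times a rescaled member of a bounded family of smooth bumps. Hence $\|\psi_i\|_{C^p}\lesssim\eps$, and $\|\psi_i\|_K\lesssim1/L$ by \eqref{eq:bump}. Lemma \ref{lem:shift} gives condition (iii) of lemma \ref{lem:avg}.

\emph{Verification of \eqref{eq:pair}.} The first condition has been shown. By \eqref{eq:P} and lemma \ref{lem:open}(i), $|P|\lesssim\ell_f+\eps$ on $Q^+$. So $\psi_i^2\lesssim\eps^2h^{2p-1}(\ell_f+\eps)$, which gives the third.

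For the second, consider $x^t$ with $t=c'\eps$ and $c'\le1$. Near this point the cutoff equals $1$, and $|P(x^t)|\lesssim\eps$. In the product rule for $\nabla^p(P^p)$, a term with $k$ undifferentiated factors is $O((|P|/h)^k)$. Therefore
\[
\nabla^p\psi_i(x^t)=\eps\,p!\,(-\nabla f(x^t))^{\otimes p}+o(\eps).
\]
By lemma \ref{lem:open}(ii) and (iii),
\[
\|\nabla^p(f+\psi_i)(x^t)\|/\mu_p\le1+2c'\eps-c\eps+o(\eps),
\]
with $c$ independent of $c'$, and the constraints of lower order still hold. For small $c'$ the point $x^t$ is thus stable for $f+\psi_i$. Its value is at least $f^*+cc'\eps-O(\eps^{p+1})$. This proves \eqref{eq:pair}.

\emph{Averaging.} For $i=(Q,P)$ let $V_i$ consist of the functions $\varphi$ that have a stable point, have all their stable maximisers in $Q^+$, and satisfy $\sup_Q|\varphi^*-\varphi-P|\le C\eps$. The perturbation raises the stable maximum and is supported in $Q^+$. With \eqref{eq:P} and lemma \ref{lem:pair}, this shows $f+\psi_i\in V_i$ and gives condition (i) of lemma \ref{lem:avg}.

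A given $\varphi$ is compatible with at most $5^n$ cubes $Q$. For each of them it determines the coefficients of $P$ to within $O(\eps)$, leaving $O(1)$ choices. This is condition (ii). Hence $R_T^{\rm B}\gtrsim T\eps$, as claimed. \qed

\section{Proof of Theorem \ref{th:rbf}}\label{app:rbf}

Let $d=\lceil3\log T\rceil$. On the complex polydisc of radius $4$, the functions \eqref{eq:basis} are bounded by $a_k=C^{1+|k|}/\sqrt{|k|!}$. By Cauchy's estimates their $C^{p+1}(\X)$ norms are $O(a_k)$. The tail $\sum_{|k|>d}a_k$ decays faster than any power of $T$.

\subsection{Upper Bound}

The function $f=\sum_k\xi_k\phi_k$ is bounded on the polydisc by $\Xi=\sum_k|\xi_k|a_k$. Under the norm bound $\Xi\le CG$, and under the prior $\E\Xi^2<\infty$. In either case $\Xi\le T$ outside an event of probability $O(T^{-2})$. By Cauchy's estimates, the Taylor polynomial of degree $d$ at the origin approximates $f$ in $C^p(\X)$ to within $C\Xi e^{-d}\le C\Xi T^{-3}$.

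Evaluate each of the $(d+1)^n$ tensor Chebyshev nodes $\lceil T^{2/3}\rceil$ times, and let $\hat f$ interpolate the averages. With probability at least $1-T^{-2}$ every average has error at most $3\sigma LT^{-1/3}$. The Lebesgue constant is $O((\log d)^n)$, and by Markov's polynomial inequality each differentiation costs a factor of at most $2d^2$. Hence $\|\hat f-f\|_{C^p}\le L^CT^{-1/3}$. Commit as in the uniform policy. Exploration and commitment each cost at most $L^CT^{2/3}$ in expectation.

\subsection{Lower Bound}

Let $\eps=T^{-1/3}$. Let $\Pi$ truncate an expansion in the $\phi_k$ to $|k|\le d$, leaving $N\le(d+1)^n$ terms. Expanding $e^{\|x\|^2/2\gamma^2}$ gives $1=\sum_kb_k\phi_k$, where $b_{2j}=\sqrt{(2j)!}/(2^{|j|}j!)\le1$ and the other coefficients vanish. For integers $i$ with $|i\eps|\le C$ define
\[
\Theta_if=f-\eps\,(\Pi f-i\eps\,\Pi1).
\]

Let $f\in\U$ satisfy $\|f-\Pi f\|_{C^p}\le\eps$, and take $i=\lfloor f^*/\eps\rfloor$. Then $f'=\Theta_if$ satisfies
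\[
f'=f^*+(1-\eps)(f-f^*)+O(\eps^2)\qquad\text{in }C^p .
\]
So $\psi=f'-f$ has $\|\psi\|_{C^p}\lesssim\eps$. By lemma \ref{lem:open}(i) and the boundedness of $\ell_f$,
\[
\psi^2\lesssim\eps^2(\ell_f+\eps)=\frac{\ell_f+\eps}{T\eps}.
\]
At $x^t$ with $t=\eps/4$, lemma \ref{lem:open}(ii) gives $g_{f'}\le(1-\eps)(1+\eps/2)+O(\eps^2)<1$ and $f'\ge f^*+c\eps$. Thus \eqref{eq:pair} holds, and by lemma \ref{lem:pair}
\begin{equation}\label{eq:rbfpair}
R_T(f)+R_T(f')\gtrsim T^{2/3},\qquad|(f')^*-i\eps|\le C\eps .
\end{equation}

Polynomials are dense in $C^{p+1}(\X)$, so $\U$ contains a finite linear combination $f$ of the $\phi_k$. For this fixed $f$ and large $T$,
\[
\|f'\|_K\le\|f\|_K+C\eps\sqrt N\le\|f\|_K+1 .
\]
Taking $G_0=\|f\|_K+1$ proves the minimax bound.

The same function shows that $\Pr(\U)>0$. Under the prior, $\|f-\Pi f\|_{C^p}\le\eps$ with probability $1-o(1)$. Let $V_i$ be the set of $\varphi$ with a stable point and $|\varphi^*-i\eps|\le C\eps$. These sets have bounded overlap, and \eqref{eq:rbfpair} gives condition (i) of lemma \ref{lem:avg}.

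For condition (iii), note that $\Theta_i$ changes only the vector $\xi$ of the $N$ retained coefficients, sending it to $\xi'=(1-\eps)\xi+\eps(i\eps b)$. By convexity $\|\xi'\|^2\le\|\xi\|^2+C\eps N$. The density of $\xi'$ is therefore at most $(1-\eps)^{-N}e^{C\eps N}\le2$ times the standard normal density. Lemma \ref{lem:avg} gives $R_T^{\rm B}\gtrsim T^{2/3}$. \qed

\end{document}
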